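\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title[Optimal switching patterns are undecidable]{Optimal switching patterns are undecidable\\ for two commuting stable modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the minimization of $\frac12\int_0^T|x|^2dt$ along $x'=(uA_1+(1-u)A_2)x$, $u\in[0,1]$, for commuting Hurwitz matrices with rational entries. We prove that deciding whether the infinite-horizon problem has an optimal control with finitely many bang and singular arcs is $\Sigma^0_2$-complete, hence strictly harder than the halting problem. This holds for one fixed pair of matrices, the rational initial state being the only input. For a second fixed pair, no algorithm separates the initial states for which never switching is the unique optimum on every horizon from those for which every infinite-horizon optimal control has infinitely many arcs. Both pairs can be taken Metzler and arbitrarily close to $-I$. They have large dimension, non-real eigenvalues and nontrivial Jordan blocks.
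\end{abstract}

\maketitle

\section{Introduction}

This paper asks whether the structure of an infinite-horizon optimal control can be read off the data of the problem. We study the question for the optimal switching problem
\begin{equation}\label{eq:OCP}
\min_{u\in L^\infty((0,\infty),[0,1])}J_T(u)=\frac12\int_0^T|x(t)|^2\,dt,
\qquad x'=\big(uA_1+(1-u)A_2\big)x,\quad x(0)=x_0,
\end{equation}
where $T\in(0,\infty]$ and $A_1,A_2$ are \emph{commuting Hurwitz} matrices.

Della Rossa and Freddi \cite{DF} proposed to determine infinite-horizon optimal controls in two steps. One first shows that the finite-horizon optimal controls share a pattern with a bounded number of pieces. One then carries the pattern to $T=\infty$ by $\Gamma$-convergence. They justified the second step in great generality, and it was extended to dissipative systems in \cite{DFL}. For problem \eqref{eq:OCP} they also performed the first step under a sign condition that can be tested by linear matrix inequalities: the optimal controls are then bang-bang with at most one switch \cite[Theorem 8.2]{DF}. It is natural to look for a test covering all commuting pairs, or at least for an a priori bound on the number of pieces whenever this number is finite.

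We prove that neither exists. The existence of an optimal control with finitely many arcs is a $\Sigma^0_2$-complete problem, so it remains undecidable even with an oracle for the halting problem. The simpler question of whether it is optimal never to switch is undecidable too, and no machine-checkable sufficient condition covers all its positive instances. The second step of \cite{DF} is valid in all our examples. The obstruction lies entirely in the first.

Negative results for switched systems have a long history. In discrete time, boundedness \cite{BT} and stabilizability \cite{JM} are undecidable, a finite-horizon optimal switching problem is NP-hard \cite{WH}, and value functions can be non-differentiable on dense sets \cite{Be}. Undecidability of uniform stability in continuous time was obtained recently in \cite{US}. For commuting modes, however, the classical questions are tractable. Commuting Hurwitz matrices have a common quadratic Lyapunov function \cite{NB}. Membership in a semigroup of matrix exponentials, undecidable in general, is decidable for commuting generators \cite{OPSW}. We know of no earlier undecidability result for \eqref{eq:OCP} with commuting modes, nor of an exact classification of the problem of finiteness of optimal patterns.

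The difficulty is that commuting modes forget the order in which they were used. The state depends only on the times $a$ and $b$ spent in the two modes, so a computation cannot be stored in the switching sequence. Instead, we store a candidate solution of a Diophantine equation in the phases of $a$. Encoding several unknowns by oscillating functions of one variable, and integers by zeros of the sine, goes back to Richardson \cite{Ri}; see \cite{La} for the removal of $\pi$ from the data.

The new ingredient is the way the candidate is checked. The running cost has narrow valleys in the $(a,b)$-plane, and some of them lead to a small reward. Since $a$ and $b$ cannot decrease, a valley can be followed up to its reward only if the stored numbers are close to an integer solution. Leaving the valley afterwards is expensive, and pays only if it happens long enough after the reward. Thus each solution is useful only during a bounded period. This converts infinitude of a set of solutions into infinitude of the set of arcs.

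Section~\ref{sec:patterns} defines finite patterns and gives their general properties. The main results are stated in Section~\ref{sec:main}. The running cost is built in Section~\ref{sec:cost} and realized by commuting matrices in Section~\ref{sec:real}. Section~\ref{sec:dev} relates profitable controls to integer solutions. The main theorems are proved in Section~\ref{sec:proofs}, and their consequences are drawn in Section~\ref{sec:appl}. Appendix~\ref{app} contains the tools from number theory.

\medskip
\textbf{Notation:} $\N=\{1,2,\dots\}$, $|\cdot|$ is the Euclidean norm or the associated operator norm, and $\one$ is the vector of ones. A set is $\Sigma^0_1$ (recursively enumerable), $\Pi^0_1$ or $\Sigma_2^0$ if it is defined by a decidable relation preceded by $\exists$, $\forall$ or $\exists\forall$, respectively, with quantifiers over $\N$. A $\Sigma^0_2$ set is \emph{complete} if every $\Sigma^0_2$ set reduces to it by a computable map. Complete $\Sigma^0_2$ sets exist and cannot be decided with a halting oracle \cite{So}.

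\section{Finite patterns and increasing horizons}\label{sec:patterns}

Let $A_1,A_2$ be commuting Hurwitz matrices and let $x_0\ne0$. For a control $u$ we set $a(t)=\int_0^tu$ and $b(t)=t-a(t)$. Controls thus correspond to \emph{paths}: curves $(a,b)$ issuing from the origin, nondecreasing in both coordinates and parametrized by $t=a+b$. By commutativity,
\[
J_T(u)=\int_0^T\Lambda(a(t),b(t))\,dt,\qquad \Lambda(a,b):=\tfrac12\big|e^{aA_1+bA_2}x_0\big|^2 .
\]
The operator $\partial:=\partial_a-\partial_b$ differentiates with respect to $a$ at fixed $t$, and $\partial\Lambda=x^\top(A_1-A_2)x$.

The set $\cK$ of admissible functions $a(\cdot)$ is compact for locally uniform convergence and closed under $\max$ and $\min$. Since $\Lambda$ decays exponentially in $a+b$, each $J_T$ is continuous on $\cK$, and $J_T\to J_\infty$ uniformly. In particular, optimal controls exist.

\begin{defn}[arcs]
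A time interval is a \emph{bang arc} of $u$ if $u=0$ a.e.\ or $u=1$ a.e.\ on it. It is a \emph{singular arc} if $\partial\Lambda=0$ along it. We denote by $\cN_T$ the least $j$ such that, for some optimal control on the horizon $T$, the interval $(0,T)$ splits into $j$ bang or singular arcs. If there is no such $j$, we set $\cN_T=\infty$.
\end{defn}

\begin{rem}
The switching function of Pontryagin's principle has derivative $-\partial\Lambda$ \cite[Section 8.1]{DF}. Hence an interval on which it vanishes is a singular arc in our sense. Conversely, on a singular arc in our sense it is constant, so the arc is bang or singular in the usual sense.
\end{rem}

The next lemma is the form that pattern preservation \cite[Theorem 2.7]{DF} takes here.

\begin{lemma}[pattern preservation]\label{lem:lsc}
$\cN_\infty\le\liminf_{T\to\infty}\cN_T$.
\end{lemma}

\begin{proof}
Let $T_i\to\infty$ and let $a_i$ be $T_i$-optimal with $j$ arcs. Along a subsequence, $a_i\to a$ in $\cK$, the division points converge in $[0,\infty]$, and the types of the arcs do not depend on $i$. Since $J_{T_i}\to J_\infty$ uniformly, $a$ is optimal for $T=\infty$. The conditions ``$a$ is constant'', ``$b$ is constant'' and ``$\partial\Lambda=0$'' pass to the limit.
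\end{proof}

\begin{lemma}[bounded intervals]\label{lem:local}
If some optimal control for $T=\infty$ has an unbounded arc, then $\cN_\infty<\infty$.
\end{lemma}

\begin{proof}
We use Sussmann's theorem \cite{Su}: for a real analytic planar system $\zeta'=vY_1(\zeta)+(1-v)Y_2(\zeta)$, $v\in[0,1]$, every point has a neighborhood in which any time-optimal trajectory can be replaced by a time-optimal one with the same endpoints, made of finitely many bang and singular arcs.

Take $Y_1=\Lambda^{-1}\partial_a$ and $Y_2=\Lambda^{-1}\partial_b$. The trajectories are the nondecreasing curves, and their duration is $\int\Lambda\,(da+db)$. Along a singular arc, $Y_1-Y_2$ and $[Y_1,Y_2]$ are parallel, which means $\partial\Lambda=0$. Now cut the compact part of the path preceding the unbounded arc into finitely many small pieces, and replace each of them.
\end{proof}

\begin{lemma}[upper bound]\label{lem:upper}
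For rational $A_1,A_2,x_0$ as above and $j\in\N$, the relation $\cN_\infty\le j$ is $\Pi^0_1$. Hence the relation $\cN_\infty<\infty$ is $\Sigma^0_2$.
\end{lemma}

\begin{proof}
For $i=1,\dots,j$, let $\omega_i$ be one of the functions $u$, $1-u$, $|\partial\Lambda|$. For $a\in\cK$ and $0=\tau_0\le\dots\le\tau_j=\infty$, put
\[
\Psi(a,\tau)=J_\infty(a)-\min_{\cK}J_\infty+\sum_{i=1}^j\int_{\tau_{i-1}}^{\tau_i}e^{-t}\omega_i(t)\,dt\ \ge0 .
\]
Then $\cN_\infty\le j$ if and only if the minimum of $\Psi$, over $(a,\tau)$ and the $3^j$ choices, is zero.

Give $\cK$ the metric $\sup_te^{-t}|a(t)-\tilde a(t)|$, and use $e^{-\tau_i}$ as coordinates. The domain then has computable finite nets of any mesh. The Lyapunov equations of $A_1$ and $A_2$ give a computable exponential bound on $|x|$. So $J_\infty$ and $\Psi$ are computable, with computable moduli of continuity (integrate by parts the terms containing $u$). The minimum is therefore a real number computable from the data, and its vanishing is a $\Pi^0_1$ condition.
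\end{proof}

\section{Standing assumptions and main results}\label{sec:main}

Given $\varepsilon\in(0,1)$, we call \emph{$\varepsilon$-family} a triple $(A_1,A_2,X)$ such that, for some $n$,
\begin{enumerate}[label=(H\arabic*)]
\item $A_1,A_2\in\Q^{n\times n}$ and $A_1A_2=A_2A_1$;
\item $A_i$ has positive off-diagonal entries and $|A_i+I|<\varepsilon$, for $i=1,2$;
\item $X:[0,1]\to(0,\infty)^n$ is a polynomial map with rational coefficients.
\end{enumerate}
In particular, the matrices are Hurwitz and $|x|$ decreases under every control. For $\nu\in\N$, \emph{instance $\nu$} of the family is problem \eqref{eq:OCP} with $x_0=X(1/\nu)$.

The first theorem shows that Lemma~\ref{lem:upper} is sharp. The second concerns the simplest possible pattern.

\begin{theorem}[finite patterns]\label{thm:A}
For every $\Sigma^0_2$ set $S\subset\N$ and every $\varepsilon\in(0,1)$ there is an $\varepsilon$-family such that, for every instance $\nu$,
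\[
\nu\in S\iff\cN_\infty<\infty\iff\liminf_{T\to\infty}\cN_T<\infty .
\]
\end{theorem}

\begin{theorem}[never switching]\label{thm:B}
For every recursively enumerable set $S\subset\N$ and every $\varepsilon\in(0,1)$ there is an $\varepsilon$-family such that, for every instance $\nu$:
\begin{enumerate}
\item if $\nu\notin S$, then $u\equiv1$ is the unique optimal control on $(0,T)$, for every $T\in(0,\infty]$;
\item if $\nu\in S$, then $\cN_\infty=\infty$, and $\cN_T\to\infty$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{cor}[exact complexity]\label{cor:main}
For rational commuting Hurwitz pairs and rational $x_0\neq0$, deciding whether $\cN_\infty<\infty$ is $\Sigma^0_2$-complete. It remains so for a suitable fixed pair, with $x_0$ as the only input.
\end{cor}

\section{Running costs: a Diophantine test}\label{sec:cost}

Fix $P\in\Z[w_1,\dots,w_k]$, $k\ge2$, of degree at most $d$, where $d\ge1$. Let $P^h(w_0,\dots,w_k)=w_0^dP(w_1/w_0,\dots,w_k/w_0)$. A \emph{solution for $\nu$} is a vector $w\in\N^k$ with $P(w)=0$ and $w_1=\nu$. We say that $\nu$ is \emph{rich} if it has a sequence of solutions along which
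\[
w_2\to\infty\quad\text{and}\quad\log\max_jw_j=o(w_2).
\]
From now on, $s=1/\nu$. For $\theta=(\rho,\theta_0,\dots,\theta_k)\in[0,1]^{k+2}$ and $y,b\in\R$, define
\begin{gather*}
y_0=3+\theta_0,\qquad r=\rho(y-y_0),\qquad \mu_0=\rho y_0,\qquad\mu_j=3\rho+\theta_j\ \ (1\le j\le k),\qquad\mu_{k+1}=0,\\
E=P^h(\mu_0,\dots,\mu_k)^2+(\mu_0-s\mu_1)^2,\\
H(\theta,y,b)=(6+\mu_2-r)\Big[\prod_{j=0}^{k+1}(r-\mu_j)^2-(\rho\sin b)^{2k+4}-E+(\rho/2)^L\Big].
\end{gather*}
Note that $0\le\mu_j\le4$. The sign of $H$ detects solutions.

\begin{lemma}[test]\label{lem:test}
If $L\in\N$ is large enough in terms of $P$, the following hold for every $\nu$.
\begin{enumerate}
\item Let $\rho>0$, $\varphi\in\R$ and $Y\ge y_0+4/\rho$. If $H(\theta,y,y+\varphi)\ge-(\rho/2)^L$ for all $y\in[3,Y]$, then there is a solution $w$ for $\nu$ with
\[
\max_jw_j\le2/\rho\quad\text{and}\quad\pi w_2\ge Y-y_0-6/\rho-2 .
\]
\item Let $w$ be a solution for $\nu$. Put $\rho=1/(\pi\max_jw_j)$, $\theta_0=\pi-3$ and $\theta_j=\rho(\pi w_j-3)$ for $1\le j\le k$. Then $H(\theta,y,y+\varphi)\ge\rho(\rho/2)^L$ whenever $\varphi\in\pi\Z$ and $y\le\pi+6/\rho+\pi w_2-1$.
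\end{enumerate}
\end{lemma}

\begin{proof}
(1) At $y=y_0+\mu_j/\rho\in[3,Y]$ the product vanishes and the first factor of $H$ is at least $2$. Hence
\[
\big(\rho\sin(\varphi+y_0+\mu_j/\rho)\big)^{2k+4}+E\le2(\rho/2)^L,\qquad j=0,\dots,k+1 .
\]
Set $\Delta=\rho^{-1}\big(2(\rho/2)^L\big)^{1/(2k+4)}$. Each argument of the sine lies within $\pi\Delta/2$ of $\pi\Z$. Subtracting the one with $j=k+1$, we find integers $w_0,\dots,w_k$ with $|\mu_j/\rho-\pi w_j|\le\pi\Delta$.

As $L\to\infty$, the ratios of $\Delta$ and $\sqrt E$ to any fixed power of $\rho$ tend to $0$, uniformly in $\rho\in(0,1]$. Since $\mu_0/\rho\in[3,4]$ and $\mu_j/\rho\in[3,4/\rho]$ for $1\le j\le k$, for large $L$ we get $w_0=1$, $1\le w_j\le2/\rho$, $E\le1$, and
\[
\pi^d|P(w)|\le\rho^{-d}\big(\sqrt E+C\Delta\big)<1,\qquad
\pi|1-w_1/\nu|\le\rho^{-1}\sqrt E+2\pi\Delta<\rho ,
\]
where $C$ depends only on $P$. The first inequality gives $P(w)=0$. The second gives $w_1=\nu$, since otherwise $|1-w_1/\nu|\ge1/(w_1+1)\ge\rho/3$.

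Finally, at $r=6+\mu_2+\rho$ the bracket is at least $4-1-1$, so that $H\le-2\rho$. Therefore
\[
Y<y_0+6/\rho+\mu_2/\rho+1\le y_0+6/\rho+\pi w_2+2 .
\]

(2) Put $w_0=1$ and $w_{k+1}=0$. Then $y_0=\pi$, $\mu_j=\rho\pi w_j$ and $E=0$. Moreover $|r-\mu_j|=\rho|y-\pi-\pi w_j|\ge\rho|\sin(y+\varphi)|$ for each $j$. So the bracket is at least $(\rho/2)^L$, and the first factor is at least $\rho$.
\end{proof}

Fix such an $L$, and put $d_0=2k+6$ and $N=8d_0+6L+6$. There is a polynomial $F$ in $s,\theta,y,\cos b,\sin b$, with rational coefficients and degree at most $d_0$ in $y$, such that
\[
(\partial_y+\partial_b)F=H .
\]
To see this, expand $H$ in Fourier modes in $b$. The constant mode is integrated in $y$. On each other mode, $\partial_b$ is invertible and $\partial_y$ is nilpotent, so their sum is invertible. The function $F$ and its partial derivatives of order at most two are $O((1+|y|)^{d_0})$, uniformly in $s,\theta,b$.

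We now make all these quantities depend on $(a,b)$. Choose distinct primes $p_1,\dots,p_{k+2}\equiv1\pmod 4$, a large integer $R_0$ and $\sigma\in\{0,1\}$. We substitute
\[
\theta=\Theta(a):=\big(\cos^2(\sqrt{p_i}\,a)\big)_{i=1}^{k+2},\qquad R=R_0+a,\qquad y=b-\sigma(R^2-R_0^2),
\]
and define
\begin{equation}\label{eq:g}
\begin{gathered}
\eta=R^{7N}\sin a-R^{6N}F\cos a+y^{8N},\qquad c=1+R\big[(r-6)^2-\rho^2\big],\\
g=y^2\eta^2(\eta^2+c).
\end{gathered}
\end{equation}
The curve $\{y=0\}$ is the \emph{reference path}. For $\sigma=0$ it corresponds to $u\equiv1$, and for $\sigma=1$ it is a parabola. The valleys are the curves $\{\eta=0\}$, and the rewards lie in $\{c<0\}$. We have $c\ge-R$ and
\begin{equation}\label{eq:c}
c\le0\ \Longrightarrow\ \rho\ge R^{-1/2},\quad|y-y_0-6/\rho|\le1,\quad8\le y\le11\sqrt R .
\end{equation}
Since $|c|\eta^2\le(\eta^4+c^2)/2$, it follows that
\begin{equation}\label{eq:glow}
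g\ge y^2\eta^4\ \text{ where }c\ge0,\qquad g\ge\tfrac12y^2\eta^4-61R^3\ \text{ everywhere}.
\end{equation}

The integer $R_0$ is fixed so large, in terms of $P$ alone, that Lemma~\ref{lem:shape} and Proposition~\ref{prop:sound} below hold. The constants in their proofs depend only on $P$.

\section{State equations: realization by commuting matrices}\label{sec:real}

\begin{prop}[realization]\label{prop:real}
For every $\varepsilon\in(0,1)$ there are $\kappa,D,c_0\in\N$ and $A_1,A_2,X$ such that $(A_1/\kappa,A_2/\kappa,X)$ is an $\varepsilon$-family and, for the matrices $A_1,A_2$ and $x_0=X(s)$,
\[
\Lambda(a,b)=\Lambda_0(t)+2e^{-\lambda t}f(a,b).
\]
Here $t=a+b$, $\lambda=2\kappa+1$, the function $\Lambda_0$ depends only on $s$ and $t$, and
\[
f=g+\tfrac12e^{-t}(g^2+q),\qquad q=(c_0+s^2+t^2+y^2)^D-(c_0+s^2+t^2)^D .
\]
\end{prop}

\begin{proof}
Each $p_i$ is a sum of two squares. Multiplication by a suitable pure quaternion is therefore a skew-symmetric matrix $Q_i\in\Z^{4\times4}$ with $Q_i^2=-p_iI$. The first column of $e^{aQ_i}$ is a unit vector with first entry $\cos(\sqrt{p_i}\,a)$. Let $v(a,b)$ consist of these $k+2$ columns and of the entries
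\[
1,\quad s,\quad\sigma(2R+1),\quad t-2\sigma,\quad y+2\sigma,\quad\cos a,\quad\sin a,\quad\cos b,\quad\sin b .
\]
Then $\partial_av=G_1v$ and $\partial_bv=G_2v$ for block diagonal integer matrices $G_i$ independent of $s$. On the first five entries they are given by
\[
G_1v=(0,0,2\sigma v_1,v_1,\sigma v_1-v_3),\qquad G_2v=(0,0,0,v_1,v_1),
\]
and on every other block one of them vanishes. Thus $G_1G_2=G_2G_1=0$. If $\sigma=1$, then $(2R+1)^2=(2R_0+1)^2+4(t-y)$. For both values of $\sigma$ we obtain $|v|^2=c_0+s^2+t^2+y^2$ with $c_0\in\N$.

The function $g$ is a rational polynomial in the entries of $v$, one of which is $1$. So $g=\ell^\top z$, where $z=v^{\otimes D}$ for some $D$, and $\ell$ is a rational vector independent of $s$. We have $|z|^2=|v|^{2D}$, $\partial_az=\tilde G_1z$ and $\partial_bz=\tilde G_2z$, where the Kronecker sums $\tilde G_i$ commute. Put
\[
\hat x=\begin{pmatrix}1+e^{-t}g\\e^{-t}z\end{pmatrix},\qquad
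\hat A_i=\begin{pmatrix}0&\ell^\top(\tilde G_i-I)\\0&\tilde G_i-I\end{pmatrix}.
\]
The $\hat A_i$ commute, $\partial_a\hat x=\hat A_1\hat x$ and $\partial_b\hat x=\hat A_2\hat x$. Moreover $|\hat x|^2-2e^{-t}f$ depends only on $s$ and $t$.

To obtain positivity we use a variant of Turakainen's device \cite{Tu}:
\[
A_i=\frac12\begin{pmatrix}\hat A_i&-\hat A_i\\-\hat A_i&\hat A_i\end{pmatrix}+\beta\one\one^\top-\kappa I,\qquad
X(s)=\beta\one+\begin{pmatrix}\hat x(0,0)\\-\hat x(0,0)\end{pmatrix}.
\]
The block matrices have zero row and column sums, so $A_1$ and $A_2$ commute. If $n$ is their size, then
\[
e^{aA_1+bA_2}X(s)=e^{-\kappa t}\Big(\beta e^{n\beta t}\one+\begin{pmatrix}\hat x\\-\hat x\end{pmatrix}\Big).
\]
The two summands are orthogonal, which gives the formula for $\Lambda$. Properties (H2) and (H3) follow by taking first $\beta\in\N$ and then $\kappa$ large.
\end{proof}

Dividing the matrices by $\kappa$ only rescales time and cost by the factor $\kappa$. We may therefore work with $A_1,A_2$, that is, with the problem
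\begin{equation}\label{eq:red}
\min\int_0^Te^{-\lambda t}f(a(t),b(t))\,dt .
\end{equation}
Its singular arcs are those on which $\partial f=0$. In the quadrant $a,b\ge0$, both $|f|$ and $e^t(f-g)$ are bounded by a polynomial in $t$.

\begin{lemma}[shape of the running cost]\label{lem:shape}
In the quadrant $a,b\ge0$:
\begin{enumerate}
\item $f=0$ if $y=0$, $f>g$ if $y\ne0$, and $f>0$ if $y<0$;
\item $\partial f$ vanishes on the reference path, and has no other zeros in some neighborhood of it;
\item $\partial f<0$ on $\Omega:=\{y\ge R\}\cup\{y>0,\ a\in[2,3]+2\pi\Z\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) follows from the definitions and \eqref{eq:c}. We can write $f=y^2\tilde f$, with $\tilde f$ analytic and positive on $\{y=0\}$. Since $\partial f=y(2\tilde f\partial y+y\partial\tilde f)$ and $\partial y=-1-2\sigma R<0$, part (2) follows.

For (3), let $Z=\max\{R,y\}$. On $\Omega$, the term $R^{6N}F\cos a$ and its $\partial$-derivative are $O(Z^{6N+d_0+1})$. We claim that, for large $R_0$,
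\[
\eta\ge Z^{7N}/10\quad\text{and}\quad\partial\eta\le-Z^{7N}/10\qquad\text{on }\Omega .
\]
If $y\ge R$, then $y^{8N}$ and $\partial(y^{8N})\le-y^{8N-1}$ dominate the other terms, which are $O(y^{7N})$. At the remaining points of $\Omega$ we have $\sin a\ge0.14$ and $\partial(R^{7N}\sin a)\le R^{7N}(7N/R-0.41)$, while $y^{8N}$ contributes with the right signs. This proves the claim.

Since $c$ and $\partial c$ are $O(Z^3)$, the three factors $y^2$, $\eta^2$, $\eta^2+c$ of $g$ are positive and have negative $\partial$-derivatives. As $\partial q<0$ and $\partial t=0$, we get $\partial f<0$.
\end{proof}

\section{Profitable deviations from the reference path}\label{sec:dev}

\subsection{From deviations to solutions}

\begin{prop}\label{prop:sound}
Let $0\le t_*<T\le\infty$. Consider a path with $y(t_*)=0$, with $y\not\equiv0$ on $(t_*,T)$, and such that $\int_{t_*}^Te^{-\lambda t}f\,dt\le0$. Then there is a solution $w$ for $\nu$ with $\max_jw_j\le T$. If $T=\infty$, it can be chosen so that
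\[
\pi w_2\ge\lambda^{-1}\log R(t_*)-4 .
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:shape}(1), $\int_{t_*}^Te^{-\lambda t}g\,dt<0$. Hence $c<0$ at some times in $(t_*,T)$. Let $t_1$ be their infimum, and let $a_1,b_1,y_1,R_1$ be the values of $a,b,y,R$ at $t_1$. Put $\theta=\Theta(a_1)$ and $\varphi=b_1-y_1$. Below, $\rho$ and $y_0$ refer to this $\theta$. Note that \eqref{eq:c} applies at $t_1$.

By \eqref{eq:glow}, and since $\lambda\ge1$,
\[
\int_{t_*}^Te^{-\lambda t}y^2\eta^4\,dt\le122\int_{t_1}^\infty e^{-\lambda t}(R_1+t-t_1)^3\,dt\le Ce^{-\lambda t_1}R_1^3 .
\]
Set $\tau=\lambda^{-1}\log R_1$ if $T=\infty$, and $\tau=0$ otherwise. Then
\begin{equation}\label{eq:budget}
\int_{t_*}^{t_1+\tau}y^2\eta^4\,dt\le CR_1^4 .
\end{equation}

\emph{Step 1: $a$ is almost constant.} Let $\delta=R_1^{-N/2}$. Let $\mathcal I$ be the largest subinterval of $[t_*,t_1+\tau]$ containing $t_1$ on which $y\ge1$ and $|a-a_1|\le\delta$. On $\mathcal I$ we have
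\begin{equation}\label{eq:yb}
|y-(b-\varphi)|\le3R_1\delta .
\end{equation}
Hence $y\le y_1+\tau+1\le C\sqrt{R_1}$ there, and $|\mathcal I|\le R_1$. By \eqref{eq:budget} and H\"older's inequality, $\int_{\mathcal I}|\eta|\,dt\le CR_1^2$. Since $y^{8N}\le CR_1^{4N}$, the definition of $\eta$ gives
\begin{equation}\label{eq:track}
\int_{\mathcal I}\big|R^N\sin a-F\cos a\big|\,dt\le CR_1^{1-2N}\le R_1^{-N}.
\end{equation}
Let $l\le2\delta$ be the length of $a(\mathcal I)$. The integral of $|\sin a|$ over an interval of this length is at least $l^2/10$. Using $da\le dt$ and $|F|\le CR_1^{d_0}$, we obtain
\[
R_1^Nl^2\le C\big(R_1^{-N}+R_1^{d_0}l\big),
\]
and so $l<\delta$. Thus the constraint on $a$ is not active at the endpoints of $\mathcal I$. As $y(t_*)=0$, we have $y=1$ at the left endpoint. By \eqref{eq:yb}, $y\ge y_1-1>1$ on $\mathcal I$ after $t_1$, so the right endpoint is $t_1+\tau$. Consequently
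\[
b(\mathcal I)\supset\varphi+[2,\,y_1+\tau-\tfrac12].
\]

\emph{Step 2: the valley is almost monotone.} Since $|\mathcal I|\ge1$, the integrand in \eqref{eq:track} is at most $1$ at some time. Hence $|\sin a|\le1/2$ throughout $\mathcal I$. As $R\ge N$, the function $\xi=R^N\tan a$ is then nondecreasing along the path on $\mathcal I$.

Put $\Phi(b)=F(\theta,b-\varphi,b)$. By \eqref{eq:yb}, $|F-\Phi(b)|\le CR_1^{d_0+1}\delta$ on $\mathcal I$. Dividing the integrand of \eqref{eq:track} by $|\cos a|$, we get
\[
\int_{\mathcal I}|\xi-\Phi(b)|\,dt\le CR_1^{d_0+2}\delta=:h^3,\qquad h\le\tfrac12 .
\]
For $b\in b(\mathcal I)$, let $\hat\xi(b)$ be the value of $\xi$ at the first time in $\mathcal I$ at which the path has height $b$. Then $\hat\xi$ is nondecreasing, and $\int_{b(\mathcal I)}|\hat\xi-\Phi|\,db\le h^3$ because $db\le dt$.

Let $Y=y_1+\tau-1$ and $\bar y\in[3,Y]$. Monotonicity of $\hat\xi$ and Taylor's formula give
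\[
-h^3\le\int_{\bar y+\varphi-h}^{\bar y+\varphi}\big(\Phi(b+h)-\Phi(b)\big)\,db\le h^2\Phi'(\bar y+\varphi)+CR_1^{d_0}h^3 .
\]
By the choice of $N$, and since $\rho\ge R_1^{-1/2}$,
\[
H(\theta,\bar y,\bar y+\varphi)=\Phi'(\bar y+\varphi)\ge-CR_1^{d_0}h\ge-CR_1^{-L-1/3}\ge-(\rho/2)^L .
\]

\emph{Step 3: conclusion.} By \eqref{eq:c}, $Y\ge y_0+6/\rho-2+\tau\ge y_0+4/\rho$. Lemma~\ref{lem:test}(1) provides a solution with $\max_jw_j\le2/\rho\le y_1\le T$ and $\pi w_2\ge\tau-4$. Finally, $R_1\ge R(t_*)$.
\end{proof}

\subsection{From solutions to deviations}

\begin{prop}\label{prop:compl}
If $\nu$ is rich, then for every $t_*\ge0$ there is a path that follows the reference path up to time $t_*$ and satisfies $\int_0^\infty e^{-\lambda t}f\,dt<0$.
\end{prop}

\begin{proof}
Let $w$ run through the sequence of solutions in the definition of richness, and let $B=\max_jw_j$. All estimates are meant for large $w_2$, with constants independent of $w$. Let $\theta^*$ be the point given by Lemma~\ref{lem:test}(2), whose first coordinate is $\rho_*=1/(\pi B)$. Put
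\[
y_*=\pi+6/\rho_*,\qquad Y=y_*+\pi w_2-1,\qquad M=B^K,
\]
where $K$ is a large fixed integer. By Lemma~\ref{lem:equi} there is $a_0=2\pi m$, with $M<m\le2M$, such that
\[
\Theta(a_0)=\theta^*+O(M^{-\gamma}),\qquad\varphi:=\sigma a_0(a_0+2R_0)=\sigma\pi(4\pi m^2+4R_0m)\in\pi\Z+O(M^{-\gamma}).
\]

Consider the rectangle $|a-a_0|\le M^{-2}$, $-1\le b-\varphi\le Y$. In it, $R$ is comparable to $M$, and
\[
\Theta(a)=\theta^*+O(M^{-\gamma}),\qquad y=b-\varphi+O(M^{-1})=O(B).
\]
For $K$ large, Lemma~\ref{lem:test}(2) gives
\[
H\ge\rho_*(\rho_*/2)^L-CB^{d_0}M^{-\gamma}\ge M^{-1}.
\]
It follows that, in the rectangle,
\[
\partial_b\eta=-R^{6N}H\cos a+8Ny^{8N-1}\le-2,\qquad\partial_a\eta=(1+o(1))R^{7N}>0 .
\]
Moreover $\eta\le-1$ on the side $a=a_0-M^{-2}$, and $\eta\ge1$ on the side $a=a_0+M^{-2}$. Let
\[
\psi(b)=\max\{0,\tfrac12-|b-\varphi-y_*|\}.
\]
The equation $\eta(a,b)=\psi(b)$ then defines $a$ as an increasing Lipschitz function of $b$ across the rectangle. Its graph starts in $\{y<0\}$ and ends in $\{y>0\}$, so it meets the reference path, at a point with $b=\varphi+O(M^{-1})$.

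Follow the reference path up to this point, then the graph up to $b=\varphi+Y$, and use $u=1$ afterwards. Put $t_0=a_0+\varphi$, so that $M\le t_0\le CM^2$. On the graph, $t=t_0+(b-\varphi)+O(M^{-2})$. In particular, the deviation starts after $t_*$.

On the graph, $g=0$ wherever $\psi=0$. Where $\psi>0$, we have $|r-6|\le\rho_*/2+O(BM^{-\gamma})$, hence $c\le1-R\rho_*^2/2\le-2$ and $g\le-\psi^2$. The integral of $e^{-\lambda t}g$ along the graph is therefore at most $-C^{-1}e^{-\lambda(t_0+y_*)}$.

The term $f-g$ on the graph, and the whole cost after the graph, contribute at most $CM^Ce^{-\lambda t_0}(e^{-t_0}+e^{-\lambda Y})$. Altogether,
\[
e^{\lambda(t_0+y_*)}\int_0^\infty e^{-\lambda t}f\,dt\le-C^{-1}+CM^C\big(e^{\lambda y_*-M}+e^{-\lambda(\pi w_2-1)}\big).
\]
The last term tends to $0$, because $y_*=O(B)=o(M)$ and $\log M=o(w_2)$.
\end{proof}

\section{Optimal patterns on long horizons}\label{sec:proofs}

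\begin{proof}[Proof of Theorem~\ref{thm:A}]
Take $P$ from Lemma~\ref{lem:dioph}(2), and let $\sigma=1$.

\emph{Step 1: optimal paths keep returning to the reference path.} Let $a(\cdot)$ be optimal for some horizon $T\le\infty$, and let $\bar a(\cdot)$ describe the reference path. Replacing $a$ by $\min\{a,\bar a\}$ replaces the negative values of $y$ by $0$. By Lemma~\ref{lem:shape}(1) and optimality, $y\ge0$ up to time $T$.

We next construct a barrier path $\hat a(\cdot)$. It moves vertically from the origin to the curve $\{y=R\}$ and follows that curve. Whenever $a$ reaches a point of $2+2\pi\Z$, it moves horizontally to $\{y=0\}$, returns vertically to $\{y=R\}$, and resumes following that curve. Since $\partial_ay=-2R$, each horizontal segment has length at most $1/2$. Let $T_1<T_2<\dots\to\infty$ be the positive times at which the barrier touches the reference path.

Every point $(\alpha,t-\alpha)$ with $0\le\alpha<\hat a(t)$ lies strictly above the highest point of the barrier with abscissa $\alpha$, and so belongs to $\Omega$. By Lemma~\ref{lem:shape}(3), replacing $a$ by $\max\{a,\hat a\}$ strictly lowers the cost unless $a\ge\hat a$ up to time $T$. Hence
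\begin{equation}\label{eq:return}
y(T_j)=0\qquad\text{whenever }T_j\le T .
\end{equation}

\emph{Step 2: finite and infinite horizons.} By \eqref{eq:return}, all $T_j$-optimal and all infinite-horizon optimal paths are at the same point at time $T_j$. By concatenation, the restriction of an infinite-horizon optimal path is $T_j$-optimal. Thus $\cN_{T_j}\le\cN_\infty$, and Lemma~\ref{lem:lsc} gives $\liminf_{T\to\infty}\cN_T=\cN_\infty$.

\emph{Step 3: the case $\nu\in S$.} Consider an infinite-horizon optimal path. Its cost in \eqref{eq:red} after time $T_j$ is at most $0$, since it could follow the reference path from there. Now $w_2$ is bounded on the solutions for $\nu$, while $R(T_j)\to\infty$. By Proposition~\ref{prop:sound}, $y\equiv0$ after $T_j$ for some $j$. This is an unbounded singular arc, so $\cN_\infty<\infty$ by Lemma~\ref{lem:local}.

\emph{Step 4: the case $\nu\notin S$.} Now $\nu$ is rich. Suppose that an infinite-horizon optimal path has an unbounded arc. By \eqref{eq:return}, this arc meets the parabola $\{y=0\}$ infinitely often, so it is neither horizontal nor vertical. It is therefore singular. By Lemma~\ref{lem:shape}(2), the set of its times with $y=0$ is both open and closed. Hence the path eventually coincides with the reference path. Proposition~\ref{prop:compl} then improves it, a contradiction. Thus $\cN_\infty=\infty$.
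\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Take $P$ from Lemma~\ref{lem:dioph}(1), and let $\sigma=0$, so that $y=b$. If $\nu\notin S$, there is no solution for $\nu$. By Proposition~\ref{prop:sound} with $t_*=0$, every control that differs from $u\equiv1$ on $(0,T)$ has positive cost in \eqref{eq:red}. This proves (1).

Let $\nu\in S$, and consider an infinite-horizon optimal path. By Proposition~\ref{prop:compl} it is not the reference path, so $b>0$ from some time on. We exclude the three kinds of unbounded arc.

If $a$ is bounded, the path eventually lies in $\{y\ge R\}$. Otherwise it crosses all the strips $a\in[2,3]+2\pi m$. In both cases it meets $\Omega$ at arbitrarily late times, so it has no unbounded singular arc.

Suppose that $u=0$ eventually. Changing $u$ to $1$ on a late interval of length one increases $a$ at all subsequent times, and the region between the two paths lies in $\{y\ge R\}$. By Lemma~\ref{lem:shape}(3) the cost decreases, a contradiction.

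Suppose that $u=1$ eventually, so that $b$ equals a positive constant. Consider the time at which $a=2\pi m$, with $m$ large, and measure the remaining cost with the discount restarted at that time. For $a\in2\pi m+[1,2]$ we have $g\ge m^{28N}/C$. With \eqref{eq:glow}, this shows that the remaining cost is at least $m^{28N}/C'$. On the vertical line $a=2\pi m$, instead, $\sin a=0$ and $f\le Cm^{24N}(1+b)^C$. Switching to $u=0$ forever thus costs $O(m^{24N})$, again a contradiction.

Hence $\cN_\infty=\infty$, and $\cN_T\to\infty$ by Lemma~\ref{lem:lsc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Combine Lemma~\ref{lem:upper} with Theorem~\ref{thm:A} for a complete $\Sigma^0_2$ set $S$.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{A priori bounds}
Two bounds would turn pattern preservation into an algorithm: one on the number of arcs, and one on the horizon after which the pattern can no longer change. Neither is available.

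\begin{cor}
Let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item There is an $\varepsilon$-family for which no function $h:\N\to\N$ computable with a halting oracle satisfies $\cN_\infty\le h(\nu)$ on all instances with $\cN_\infty<\infty$.
\item There is an $\varepsilon$-family with the following property. For every computable $h:\N\to\N$ there is an instance $\nu$ in which $u\equiv1$ is the unique optimal control on all horizons $T\le h(\nu)$, and yet $\cN_T\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
(1) Use Theorem~\ref{thm:A} with a complete $S$. Given such an $h$, we would have $S=\{\nu:\cN_\infty\le h(\nu)\}$. By Lemma~\ref{lem:upper}, a halting oracle would decide $S$.

(2) Use the family constructed for Theorem~\ref{thm:B}, with $S$ undecidable. Some $\nu\in S$ has no solution with $\max_jw_j\le h(\nu)$, since otherwise a finite search would decide $S$. Apply Proposition~\ref{prop:sound} to this $\nu$. The time rescaling by $\kappa\ge1$ only lengthens the range of horizons concerned.
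\end{proof}

\subsection{Sufficient conditions and optimal values}

\begin{cor}
Consider a family as in Theorem~\ref{thm:B}, with $S$ undecidable.
\begin{enumerate}
\item The set of instances in which all finite-horizon optimal controls are bang-bang with at most one switch is not recursively enumerable. The same holds for the set of instances having an infinite-horizon optimal control that is bang-bang with finitely many switches.
\item Given rational $x_0$ and $V$, it is undecidable whether $\min J_\infty<V$.
\end{enumerate}
\end{cor}

\begin{proof}
Both sets in (1) equal $\N\setminus S$. For (2), take $x_0=X(1/\nu)$ and let $V$ be the cost of $u\equiv1$. Then $V=\frac12x_0^\top Wx_0$, where $W$ is the rational solution of $A_1^\top W+WA_1=-I$. We have $\min J_\infty<V$ exactly when $\nu\in S$.
\end{proof}

In particular, the criterion of \cite[Theorem 8.2]{DF} cannot be completed. Any sufficient condition for a single switch that is certified by a terminating computation misses infinitely many instances where the conclusion holds. This applies, for example, to feasibility at some level of a computable hierarchy of linear matrix inequalities with rational data.

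\section{Conclusions}
For two commuting stable modes, stability is automatic, the optimal value can be approximated to any accuracy, and finite patterns pass to the infinite horizon. Nevertheless, the existence of a finite optimal pattern is $\Sigma^0_2$-complete, and even the optimality of a constant control is undecidable. We have not tried to minimize the dimension. The construction uses both oscillations and Jordan blocks, so it says nothing about small dimensions, real spectra or diagonalizable pairs. We also leave open the exact complexity of the property $\sup_{T<\infty}\cN_T<\infty$, which is undecidable by Theorem~\ref{thm:B}.

\appendix
\section{Diophantine representations and equidistribution}\label{app}

We use three known results, in which unknowns range over the nonnegative integers.
\begin{enumerate}[label=(D\arabic*)]
\item Every recursively enumerable set is the set of parameters for which some polynomial equation with integer coefficients is solvable (Davis, Putnam, Robinson and Matiyasevich; see \cite{Mat}).
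\item Every recursively enumerable relation is represented by an exponential Diophantine equation that has exactly one solution when the relation holds, and none otherwise (Matiyasevich; see \cite[Chapter 7]{Mat}).
\item The relation $z_3=z_1^{z_2}$ has a polynomial Diophantine definition whose auxiliary unknowns can be chosen at most $\exp((2+z_1+z_2+z_3)^{C_0})$ when the relation holds, for a constant $C_0\in\N$. Much better bounds are known \cite{AM,Li}.
\end{enumerate}

\begin{lemma}\label{lem:dioph}
Let $S\subset\N$.
\begin{enumerate}
\item If $S$ is recursively enumerable, there is $P$ such that every $\nu\in S$ is rich and no $\nu\notin S$ has a solution.
\item If $S$ is $\Sigma^0_2$, there is $P$ such that every $\nu\notin S$ is rich and, for each $\nu\in S$, the coordinate $w_2$ is bounded on the solutions for $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shifting unknowns by one lets them range over $\N$. For (1), use (D1) and let $w_2$ be an unknown that does not occur in $P$.

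For (2), write $\nu\notin S\iff\forall i\,\exists j\ \mathcal R(\nu,i,j)$, with $\mathcal R$ decidable. The relation $\forall i\le m\,\exists j\ \mathcal R(\nu,i,j)$ between $\nu$ and $m$ is recursively enumerable, and it holds for finitely many $m$ exactly when $\nu\in S$. Apply (D2), count $m$ among the unknowns, and name every base, exponent and power by a new unknown. We obtain a system of polynomial equations and equations $z_3=z_1^{z_2}$ that has finitely many solutions exactly when $\nu\in S$.

Let $U$ be the sum of $\nu$ and of all these unknowns. Add the equation $w_2=(2+3U)^{2C_0}$, replace each exponential equation by its definition from (D3), and let $P$ be the sum of the squares of all resulting polynomials. If $\nu\in S$, then $w_2$ takes finitely many values. If $\nu\notin S$, then $w_2$ is unbounded, and the auxiliary unknowns can be chosen so that $\log\max_jw_j=O(\sqrt{w_2})$.
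\end{proof}

\begin{lemma}\label{lem:equi}
There is $\gamma\in(0,1)$ such that, for all large $M\in\N$, every cube of side $M^{-\gamma}$ in $(\R/\Z)^{k+3}$ contains one of the points
\[
\big(m\sqrt{p_1},\dots,m\sqrt{p_{k+2}},\,4\pi m^2\big),\qquad M<m\le2M .
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|$ be the distance to $\Z$. For an integer $U\in[2,M]$ and a nonzero integer vector $h=(h_0,\dots,h_{k+2})$ with entries bounded by $U$, put
\[
\alpha_h=\sum_{j\ge1}h_j\sqrt{p_j},\qquad S_h=\sum_{M<m\le2M}\exp\big(2\pi\mathrm i(4\pi h_0m^2+\alpha_hm)\big).
\]
The numbers $1,\sqrt{p_1},\dots,\sqrt{p_{k+2}}$ are linearly independent over $\Q$. If $h_0=0$, Liouville's inequality therefore gives $|S_h|\le\|\alpha_h\|^{-1}\le CU^C$.

If $h_0\ne0$, we use van der Corput's inequality \cite[Chapter 1]{KN} and Mahler's bound $|\pi-i/j|>j^{-42}$ for integers $i$ and $j\ge2$ \cite{Mah}. They give
\[
|S_h|^2\le C\Big(\frac{M^2}U+M\max_{1\le l<U}\|8\pi h_0l\|^{-1}\Big)\le C\Big(\frac{M^2}U+MU^C\Big).
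\]
Take $U=\lfloor M^{\gamma'}\rfloor$ with $\gamma'>0$ small. Then $|S_h|\le CMU^{-1/2}$ in both cases. By the Erd\H os--Tur\'an--Koksma inequality \cite[Chapter 2]{KN}, the discrepancy of our points is at most
\[
C\Big(\frac1U+\sum_h\frac{|S_h|}{M\prod_j\max\{1,|h_j|\}}\Big)\le CU^{-1/2}(\log U)^{k+3}.
\]
For small $\gamma$ and large $M$, this is less than the volume $M^{-\gamma(k+3)}$ of the cube.
\end{proof}

\end{document}
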